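# k-Means Coresets Are Coresets for Empirical Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what a $k$-means coreset preserves besides the $k$-means cost. Such coresets have been used as a heuristic summary for training classifiers, although their guarantee mentions only squared distances. We show that this guarantee alone is enough. Every $\epsilon$-coreset for $4k$-means preserves all nonnegative convex Lipschitz losses of all linear predictors. The error is $O(\epsilon)$ times the sum of the loss and a term proportional to the root-mean-square radius of the best $k$-clustering. The constants are independent of the dimension, and both terms are necessary. We then characterize the losses of one margin that are preserved at rate $O(\epsilon)$. They include the hinge, logistic and sigmoid losses, but not the squared loss. We also show that $K$-means coresets preserve the $q$-class hinge loss at this rate exactly when $K\ge q$. Finally, we give an iterative algorithm for support vector machines that converges linearly, under a margin condition, with 2-means coresets of fixed size.

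## 1 INTRODUCTION

Many supervised learning methods fit a linear predictor by minimizing a regularized average loss. Let $P=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be the training points, each multiplied by its label. The problem is

$$\min_w f(w;P)\equiv\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(w^\top x_i).\tag{1}$$

The loss $\ell(z)=\log(1+e^{-z})$ gives logistic regression, and $\ell(z)=(1-z)_+$ gives the support vector machine (SVM).

When the data is distributed, it is attractive to communicate only a small weighted summary, called a *coreset*. Reddi, Póczos and Smola [13] proposed an iterative algorithm of this kind. In each round they replace the points whose loss is nearly linear by one linear function, and summarize the other points. Their analysis uses a metric cover as the summary, whose size can be exponential in $d$. Their experiments use a small $k$-means coreset instead, a substitution they describe as a heuristic.

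The cover analysis does not justify this substitution. In high dimension, most data points can be far from every point of a $k$-means coreset. *Our question is which losses are preserved by every $k$-means coreset, however it was constructed.* We obtain the following answers.

- All nonnegative convex Lipschitz losses are preserved simultaneously, with a dimension-free error bound that is tight up to constants. For well-clustered data, a $k$-means coreset is a relative-error coreset for regularized logistic regression.
- A loss $\ell$ is preserved at rate $O(\epsilon)$ if and only if $\int d|\ell''|(b)/(1+|b|)<\infty$. For the hinge loss with $q$ classes, $q$ centers are necessary and sufficient.
- After a rescaling of the margin, the algorithm of [13] can use 2-means coresets of fixed accuracy. Under a margin condition, it finds the exact SVM solution in logarithmically many rounds.

Section 2 discusses earlier work. Section 3 sets up the framework and proves the main bound. Section 4 determines which losses are preserved, and Section 5 gives the algorithm. The results are theoretical, and we report no experiments.

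## 2 RELATED WORK

We are not aware of an earlier result that derives a guarantee for (1) from the defining inequality of a $k$-means coreset. The closest results analyze particular constructions.

**Clustering as a summary:** Moving each point to a nearby center changes a Lipschitz loss in proportion to the distance moved. This is the argument behind the covers of [13], the $k$-center selection of Sener and Savarese [14], and the multi-purpose summaries of Lu et al. [11]. Our bound multiplies the clustering radius by $\epsilon$, using only $\mathrm{poly}(k,1/\epsilon)$ points.

**Sensitivity sampling:** Axiotis et al. [3] obtain an error of the same form as ours, namely $\epsilon$ times the loss plus a clustering term. Their sample is smaller and their loss need not be convex. However, the sampler queries the loss of one fixed model, and the guarantee holds for that model with constant probability. Ours holds for all $w$ and all losses at once, as minimization requires. Huggins et al. [9] and Tukan et al. [15] use a clustering to bound sensitivities for logistic regression and SVM. Their coresets are specific to the loss, and their size bounds grow with $d$. Alishahi et al. [1] give dimension-free sampling bounds that are nearly optimal in the worst case. These grow with $1/\lambda$ and with the norms of the points.

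**$k$-means coresets:** Standard constructions appear in [6, 7]. Every data set has an $\epsilon$-coreset for $K$-means of size $\tilde O(K^{3/2}\epsilon^{-2})$, independent of $n$ and $d$ [5]. Our tightness example adapts the orthonormal instance of [4].

**Piecewise linear functions:** Section 4 borrows three tools. The alternating identities between maxima are of the kind used by Wang and Sun [16]. Dissection into right-angled simplices and the flag functional go back to the theory presented by Hadwiger [8]. The view of power diagrams as sections of Voronoi diagrams is classical (see [2]). Koutschan et al. [10] showed that $\max(0,x_1,\dots,x_m)$ is not a finite linear combination of maxima with fewer arguments. We need, and prove, the version for integrals.

## 3 A GENERAL FRAMEWORK

We regard a weighted set $C$ as a finitely supported nonnegative measure, and write $Ch$ for the weighted sum of a function $h$. The data $P$ may also be weighted, and has total weight one. For a finite nonempty set $Q$ of centers, let

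$$D_Q(x)=\min_{c\in Q}\|x-c\|^2,\qquad \sigma_k^2=\min_{|Q|\le k}PD_Q .$$

We let $Q_0$ attain the second minimum. We write $\ell_w(x)=\ell(w^\top x)$, and $B$ for the closed unit ball. Throughout, $0<\epsilon<1$.

**Definition 1.** *(Coreset) A weighted set $C$ is a $(K,\epsilon)$-coreset of $P$ if there is a real number $\zeta$ such that $|CD_Q+\zeta-PD_Q|\le\epsilon\,PD_Q$ whenever $|Q|\le K$.*

The usual definition has $\zeta=0$. Allowing an offset includes the coresets of [7]. The set $C$ need not be a subset of $P$.

Put $\mathrm{err}(h)=|Ch-Ph|$, which is a seminorm in $h$. For a $(K,\epsilon)$-coreset and $|Q|,|Q'|\le K$,

$$\mathrm{err}(1)\le\epsilon,\qquad \mathrm{err}(D_Q-D_{Q'})\le\epsilon\,P(D_Q+D_{Q'}).\tag{2}$$

The first inequality follows by sending a single center to infinity. The second follows by subtraction.

The quadratic terms cancel in $D_Q-D_{Q'}$, so this difference is piecewise linear. Our method is to assemble a loss from such differences while keeping both clustering costs small.

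**Theorem 1.** *Let $C$ be a $(4k,\epsilon)$-coreset of $P$. For every nonnegative, convex, $L$-Lipschitz $\ell$ and every $w$,*

$$\mathrm{err}(\ell_w)\le\epsilon\,\big(13\,P\ell_w+36\,L\sigma_k\|w\|\big).$$

*For the logistic loss we also have*

$$\mathrm{err}(\ell_w)\le\epsilon\,\big(36\,P\ell_w+6\,\sigma_k^2\|w\|^2\big).$$

*Proof.* Let $z$ be an affine function with unit gradient. Use coordinates $x=(z,y)$, where $y$ is the component orthogonal to that gradient. For $t>0$, let $H_t(z)$ be the hat function that equals one at $t$, vanishes outside $(2t/3,3t/2)$, and is linear on the two intervals in between. We begin with an estimate for one hat.

**Lemma 1.** *With $r_t(z)=(5t/6-|z-t|)_+$, we have $\mathrm{err}(H_t)\le3\epsilon\,(\sigma_k^2+Pr_t^2)/t^2$.*

*Proof.* Let $Y$ be the set of $y$-components of $Q_0$, and let $I=[t/6,11t/6]$. Define

$$Q=\{c\in Q_0: z(c)\notin I\}\cup\big(\{t/6,\,11t/6\}\times Y\big),\qquad Q'=Q\cup\big(\{7t/6\}\times Y\big).$$

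Then $|Q'|\le4k$.

Suppose $z\in I$. Every center of $Q$ has its $y$-component in $Y$, and none has its $z$-component in the interior of $I$. Hence $D_Q=D_Y(y)+r_t(z)^2$. The added centers are at squared distance $D_Y(y)+(z-7t/6)^2$. Therefore

$$D_Q-D_{Q'}=\big(r_t(z)^2-(z-7t/6)^2\big)_+=\tfrac23t^2H_t(z).$$

Since $D_Y(y)\le D_{Q_0}(x)$, we also have $D_Q\le D_{Q_0}+r_t^2$.

Suppose $z\notin I$. Take a center of $Q_0$ or $Q'$ whose $z$-component lies in $I$. Moving that component to the endpoint of $I$ nearest to $z$ gives a center of $Q$ that is at least as close to $x$. Hence $D_{Q'}=D_Q\le D_{Q_0}$.

In both cases, $D_Q-D_{Q'}=\frac23t^2H_t$ and $D_{Q'}\le D_Q\le D_{Q_0}+r_t^2$. The claim follows from (2). □

Next, we build a hinge from hats of growing width. Fix $\tau>0$ and put $t_j=\tau(3/2)^j$. Linear interpolation gives the locally finite expansion

$$(z-\tau)_+=\sum_{j\ge1}(t_j-\tau)H_{t_j}(z).$$

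We have $\sum_{j\ge1}1/t_j=2/\tau$. Also $r_t(z)\le\frac56\min(t,z_+)$, so for $z>0$,

$$\sum_{j\ge1}\frac{r_{t_j}(z)^2}{t_j}\le\frac{25}{36}\Big(\sum_{t_j<z}t_j+z^2\sum_{t_j\ge z}\frac1{t_j}\Big)\le\frac{25}{36}(3z+3z).$$

For $z\le0$ the left side is zero. Lemma 1 therefore gives $\mathrm{err}((z-\tau)_+)\le\epsilon(13Pz_++6\sigma_k^2/\tau)$. By shifting and scaling, every affine function $a$ with gradient $\pm w$ satisfies

$$\mathrm{err}(a_+)\le\epsilon\,\big(13\,P(a+\tau)_++6\sigma_k^2\|w\|^2/\tau\big)\quad\text{for all }\tau>0.\tag{3}$$

For $w=0$ this follows directly from (2).

Finally, let $\nu_+$ and $\nu_-$ be the distributional derivatives of $\max(\ell',0)$ and $\min(\ell',0)$. They are nonnegative measures, each of mass at most $L$. Since $\ell$ is bounded below,

$$\ell(z)=\inf\ell+\int(z-b)_+\,d\nu_+(b)+\int(b-z)_+\,d\nu_-(b).$$

Integrate (3), use $(a+\tau)_+\le a_++\tau$, and apply (2) to the constant. This yields

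$$\mathrm{err}(\ell_w)\le\epsilon\,\big(13P\ell_w+26L\tau+12L\sigma_k^2\|w\|^2/\tau\big).$$

Taking the infimum over $\tau$ proves the first bound.

For the logistic loss, $\inf\ell=0$, $\nu_+=0$, and $\nu_-$ has mass one. Integrate (3) with $\tau=1$ and use $\ell(z-1)\le e\,\ell(z)$. Since $13e<36$, the second bound follows. □

The last term of the logistic bound can be absorbed by the regularizer. Write $f(w;C)=\frac\lambda2\|w\|^2+C\ell_w$.

**Corollary 1.** *For logistic regression, every $(4k,\epsilon)$-coreset satisfies*

$$|f(w;C)-f(w;P)|\le12\epsilon\,(3+\sigma_k^2/\lambda)\,f(w;P)\quad\text{for all }w\in\mathbb R^d.$$

With the construction of [5], relative error $\delta$ is achieved by $\tilde O\big(k^{3/2}(1+\sigma_k^2/\lambda)^2\delta^{-2}\big)$ points. When $\sigma_k^2=O(\lambda)$, this is independent of $n$, $d$, $\lambda$ and the norms of the points. On data without cluster structure, direct sampling [1] has a better dependence on $\lambda$.

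## 4 PRESERVED LOSSES

We now determine how far the transfer extends. The positive results use the following estimate.

**Lemma 2.** *Let $C$ be a $(2,\epsilon)$-coreset of $P$, with $P\|x\|^2\le r^2$ and $r>0$. For every unit vector $u$ and $b\ge0$,*

$$\mathrm{err}\big((u^\top x-b)_+\big)\le2\epsilon r^2/(r+b).$$

*Proof.* Take $Q=\{-ru\}$ and $Q'=\{-ru,(2b+r)u\}$. Then $D_Q-D_{Q'}=4(r+b)(u^\top x-b)_+$ and $PD_{Q'}\le PD_Q\le4r^2$. Apply (2). □

The negative results use a way of turning signed measures into coresets.

**Lemma 3.** *For every $K$ there is a constant $\kappa_K$ with the following property. Let $\eta$ be a finitely supported signed measure with $|\eta D_Q|\le1+D_Q(0)$ whenever $|Q|\le K$. Then there is a data set $P$ in $B\cup\operatorname{supp}\eta$, with $P\|x\|^2\le1$, such that $P+\theta\eta$ is a $(K,\kappa_K\theta)$-coreset of $P$ for all small $\theta>0$.*

*Proof.* Let $P_0$ be uniform on $K+1$ points spaced $1/K$ apart along a radius of $B$. One of them is at distance at least $1/(2K)$ from $Q$. Also $P_0D_Q\ge(\sqrt{D_Q(0)}-1)_+^2$. Together these facts give $1+D_Q(0)\le\frac12\kappa_KP_0D_Q$ for a suitable $\kappa_K$.

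Choose a probability measure $P_1$ with support $\{0\}\cup\operatorname{supp}\eta$ and second moment at most one. Let $P=(P_0+P_1)/2$. Then $P+\theta\eta$ is nonnegative for small $\theta$, and $|\theta\eta D_Q|\le\kappa_K\theta\,PD_Q$. □

**Losses of one margin:** Here the answer is an integrability condition on the curvature.

**Theorem 2.** *Fix $K\ge2$, $d\ge2$ and a continuous function $\ell:\mathbb R\to\mathbb R$. The following are equivalent.*

1. *There is $M$ such that $\mathrm{err}(\ell_w)\le M\epsilon$ for every $\epsilon$, every $P$ with $P\|x\|^2\le1$, every $(K,\epsilon)$-coreset of $P$, and every unit vector $w$.*
2. *The distribution $\ell''$ is a locally finite signed measure, and $\int d|\ell''|(b)/(1+|b|)<\infty$.*

*Proof.* Under condition 2,

$$\ell(z)=\ell(0)+\ell'(0-)\big(z_+-(-z)_+\big)+\int_{b\ge0}(z-b)_+\,d\ell''(b)+\int_{b<0}(b-z)_+\,d\ell''(b).$$

Lemma 2 with $r=1$ and (2) give condition 1.

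For the converse, call $\psi$ *admissible* if it is continuous, piecewise linear and compactly supported, with $|\psi(b)|\le1/(1+|b|)$. For a unit vector $e$, let $\eta_e$ be the finitely supported measure $\psi''$ placed on the line $\mathbb Re$. We claim that

$$\Big|\eta_eD_Q-2\int\psi\Big|\le4K\,(1+D_Q(0))\quad\text{whenever }|Q|\le K.\tag{4}$$

Indeed, $\phi(t)=D_Q(te)$ is $t^2$ plus a minimum of at most $K$ affine functions. Thus $\phi''=2\,dt-\sum_j\omega_j\delta_{b_j}$ with fewer than $K$ atoms. Since $\sqrt\phi$ is 1-Lipschitz, the one-sided derivatives of $\phi$ at $b$ have magnitude at most $2(\sqrt{D_Q(0)}+|b|)$. Hence

$$0\le\omega_j\le4(1+D_Q(0))(1+|b_j|).$$

Now (4) follows from $\int\phi\,d\psi''=\int\psi\,d\phi''$.

By (4), Lemma 3 applies to $\eta=(\eta_{e_1}-\eta_{e_2})/(8K)$. Take $w=e_1$. Since $\psi''$ has total mass zero, $\eta_{e_2}\ell_w=0$. Condition 1 therefore gives

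$$\Big|\int\ell\,d\psi''\Big|\le8K\kappa_KM$$

for every admissible $\psi$.

Now let $\psi$ be smooth and compactly supported, with $\sup_b(1+|b|)|\psi(b)|\le\frac12$. Its linear interpolants on sufficiently fine uniform grids are admissible. Passing to the limit in the resulting Riemann sums gives the same bound for $\int\ell\psi''$. The Riesz representation theorem yields condition 2. □

The nonconvex sigmoid and ramp losses satisfy condition 2, as does $|z|^p$ for $1\le p<2$. The Lipschitz function $\sin z$ does not. Thus Lipschitz continuity, which suffices for covers, is neither necessary nor sufficient here.

**Least squares:** The squared loss fails completely. For a unit vector $e$, consider the probability measure

$$S_e=\delta_0+\frac1{2J}\sum_{j=1}^J4^{-j}\big(\delta_{2^je}+\delta_{-2^je}-2\delta_0\big),$$

which has second moment one. The function $\psi(b)=\frac13\sum_{j=1}^J4^{-j}(2^j-|b|)_+$ is at most $\frac13\min(1,2/|b|)$, so it is admissible. It has integral $J/3$, and $S_e=\delta_0+\frac3{2J}\eta_e$. By (4),

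$$S_eD_Q\in(1\pm6K/J)\,(1+D_Q(0)).$$

For $J\ge18K/\epsilon$, the set $S_{e_1}$ on the horizontal axis is therefore a $(K,\epsilon)$-coreset of the set $S_{e_2}$ on the vertical axis. Their squared losses at $w=e_1$ are one and zero, however small $\epsilon$ is. Distant points are essential to this example, since on a bounded interval the squared loss agrees with a convex Lipschitz loss.

**Multiclass losses:** With $q$ classes we take one coreset per class. A point of class $y$ has hinge loss $\max_j\{\mathbb 1[j\ne y]+(w_j-w_y)^\top x\}$. Accordingly, let $\mathcal H_q$ consist of the maxima $h$ of at most $q$ affine functions with gradients in $B$, normalized by $h(0)=0$.

**Theorem 3.** *Let $q\ge2$, and consider data sets and coresets contained in $B$.*

1. *There is a constant $M_q$, independent of $d$, such that every $(q,\epsilon)$-coreset has $\mathrm{err}(h)\le M_q\epsilon$ for all $h\in\mathcal H_q$.*
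2. *No such constant exists for $(q-1,\epsilon)$-coresets, even for the single function $h(x)=\max(0,x_1,\dots,x_{q-1})$ on $\mathbb R^{q-1}$.*

The function in part 2 is a $q$-class hinge loss after translating and scaling the data. These operations do not affect Definition 1.

*Proof of part 1.* Let $h=\max_{j\le q}a_j$, where $a_j$ has gradient $g_j$. For nonempty $F\subseteq\{1,\dots,q\}$, let $p_F$ be the point of least norm in the affine hull of $\{g_j:j\in F\}$. Choose an affine combination $a_F$ of $\{a_j:j\in F\}$ with gradient $p_F$. A *chain function* is a function $\max_{i\le r}a_{F_i}$ with $F_1\supsetneq\dots\supsetneq F_r$. We decompose $h$ into chain functions, and then realize each of them with at most $q$ centers.

Suppose $|F|\ge2$, and write $a_0=a_F=\sum_{j\in F}\beta_ja_j$. Put $A=\{j\in F:\beta_j>0\}$ and $A'=\{0\}\cup(F\setminus A)$. After rearranging, a convex combination of the functions indexed by $A$ equals a convex combination of those indexed by $A'$. So at every point, $\min_Aa_j\le\max_{A'}a_j$ and $\min_{A'}a_j\le\max_Aa_j$.

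For any function $\chi$, possibly $-\infty$, put $m_S=\max(\chi,\max_{j\in S}a_j)$. Then

$$\sum_{S\subseteq A}(-1)^{|S|}m_{A'\cup S}=0,\qquad\sum_{S\subseteq A'}(-1)^{|S|}m_{A\cup S}=0.$$

To check either identity at a point, pair the sets $S$ that differ only in a minimizing index.

The term $m_{F\cup\{0\}}$ occurs once in each identity, and $m_F$ occurs once, in the second. Eliminating $m_{F\cup\{0\}}$ expresses $m_F$ as a signed sum of at most $2^{q+1}$ terms $m_S$ with $S\cap F\ne F$. In each term, absorb $a_0$ into $\chi$ if it is present, and repeat with $S\cap F$ in place of $F$. Start from $F=\{1,\dots,q\}$ and $\chi=-\infty$, and stop when $|F|\le1$. This writes $h$ as a signed sum of at most $2^{q^2}$ chain functions.

Consider one chain function $\phi=\max_{i\le r}b_i$, where $b_i=a_{F_i}$ has gradient $p_i\in B$. If some $b_{i+1}-b_i$ does not change sign on $B$, delete the smaller function. This leaves a chain and does not change $\phi$ on $B$. We may thus assume that every consecutive difference changes sign on $B$.

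The least-norm property gives $p_i^\top p_j=\|p_i\|^2$ for $i\le j$. Hence the increments $p_{i+1}-p_i$ are mutually orthogonal. We can therefore write

$$b_{i+1}-b_i=\alpha_i(u_i^\top x-v_i),$$

with orthonormal $u_i$ and $|v_i|\le1$. All the $b_i$ agree at $v=\sum_iv_iu_i$, and $\|v\|\le\sqrt q$.

Set $c_i=v+p_i-(p_1+p_r)/2$. Each $c_i-v$ has the form $\frac12\sum_j\pm\alpha_ju_j$. So all the $c_i$ are at the same distance from $v$, and this distance is at most one. It follows that

$$\phi-b_1=\tfrac12\big(D_{\{c_1\}}-D_{\{c_1,\dots,c_r\}}\big).$$

By (2), $\mathrm{err}(\phi-b_1)\le(\sqrt q+2)^2\epsilon$. Moreover, $|b_1(0)-\phi(0)|\le2\sqrt q$, and $\mathrm{err}(p_1^\top x)\le4\epsilon$ by Lemma 2. Thus $\mathrm{err}(\phi-\phi(0))=O(q\epsilon)$. Since $h(0)=0$, summing over the chain functions proves part 1. □

*Proof of part 2.* Put $m=q-1$, and suppose that a constant $M$ exists. We first show that $h$ is then a signed mixture of members of $\mathcal H_m$.

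Let $\eta$ be a finitely supported signed measure on $B$, with $\eta1=0$ and $|\eta\phi|\le1$ for all $\phi\in\mathcal H_m$. Shrink its support by a factor $\delta$ and divide its weights by $\delta$. This preserves both properties and the value $\eta h$, and it multiplies $\eta\|x\|^2$ by $\delta$. So we may assume $|\eta\|x\|^2|\le1$.

Let $|Q|\le m$ and $\rho=\sqrt{D_Q(0)}$. Only centers of norm at most $\rho+2$ can be nearest to a point of $B$. Hence on $B$,

$$D_Q=\|x\|^2+\rho^2-2(\rho+2)\phi\quad\text{for some }\phi\in\mathcal H_m.$$

This gives $|\eta D_Q|\le5+2\rho\le6(1+\rho^2)$. Lemma 3, applied to $\eta/6$, yields $|\eta h|\le6\kappa_mM$.

Apply the Hahn–Banach theorem to the functions on $B$ that vanish at zero, with the topology of pointwise convergence. It places $h$ in the closed symmetric convex hull of $6\kappa_mM\,\mathcal H_m$. Restricted to $B$, the class $\mathcal H_m$ is compact, because its intercepts can be taken in $[-2,0]$. Therefore $h=\int\phi\,d\nu(\phi)$ on $B$, for a finite signed measure $\nu$ on $\mathcal H_m$.

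We now show that no such mixture exists. Define

$$\partial_e\phi(x)=\lim_{t\downarrow0}\frac{\phi(e+tx)-\phi(e)}t,\qquad s_A(x)=\max_{g\in A}g^\top x.$$

By dominated convergence, $\partial_e$ commutes with finite signed mixtures of convex 1-Lipschitz functions. Applying $\partial_0$ expresses $h$, on all of $\mathbb R^m$, as a mixture of functions $s_A$ with $A\subset B$ and $|A|\le m$. Also, $\partial_es_A=s_{A^e}$, where $A^e$ is the set of maximizers of $e^\top g$ in $A$. Define linear functionals by

$$\Theta_1\phi=\phi(e_1)+\phi(-e_1),\qquad\Theta_j\phi=\Theta_{j-1}\partial_{e_j}\phi-\Theta_{j-1}\partial_{-e_j}\phi .$$

We claim that $\Theta_js_A=0$ when $|A|\le j$. This is clear for $j=1$. For $j>1$, if $e_j^\top g$ is constant on $A$, the two terms cancel. Otherwise both $A^{e_j}$ and $A^{-e_j}$ have at most $j-1$ elements, and induction applies. Consequently $\Theta_mh=0$.

On the other hand, let $A_j=\{0,e_1,\dots,e_j\}$. Then $A_j^{e_j}=\{e_j\}$ and $A_j^{-e_j}=A_{j-1}$, so $\Theta_js_{A_j}=(-1)^{j-1}$. Since $h=s_{A_m}$, this is a contradiction. □

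The constant $M_q$ obtained above is large. It becomes absolute if the centers may use one coordinate that the data does not use. For a construction that returns a weighted subset, it suffices to append a zero coordinate to the input. In an infinite-dimensional kernel space, such a coordinate is always available.

**Theorem 4.** *Let $P$ and $C$ lie in $\mathbb R^d\times\{0\}$, and let $C$ be a $(kq,\epsilon)$-coreset of $P$ in $\mathbb R^{d+1}$. If $h\ge0$ is a maximum of $q$ affine functions on $\mathbb R^d$ with gradients of norm at most $L$, then*

$$\mathrm{err}(h)\le\epsilon\,(Ph+4L\sigma_k).$$

*If instead $h(x)=\log\sum_{j\le q}\exp((w_j-w_y)^\top x)$ and $L=\max_j\|w_j-w_y\|$, then*

$$\mathrm{err}(h)\le\epsilon\,(5Ph+2L^2\sigma_k^2).$$

*Proof.* By (2), we may assume $L>0$. Let $h=\max_ja_j$ with gradients $g_j$, and fix $t>0$. For $c\in Q_0$ put $\gamma_c=t\max_j(a_j(c)+t\|g_j\|^2/4)$, which is nonnegative. Let $G(x)=\min_{c\in Q_0}(\|x-c\|^2+\gamma_c)$. Completing the square gives

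$$G(x)-th(x)=\min_{c,j}\Big(\|x-c-tg_j/2\|^2+\big[\gamma_c-ta_j(c)-t^2\|g_j\|^2/4\big]\Big).$$

The bracketed constants are also nonnegative. Using the square roots of the constants as last coordinates, we see that $G$ and $G-th$ are both of the form $D_Q$ with $|Q|\le kq$.

Put $h_t=\max_j(a_j+t\|g_j\|^2/2)$. The inequality $t\|g_j\|\|x-c\|\le\|x-c\|^2+t^2\|g_j\|^2/4$ gives $G\le2D_{Q_0}+th_t$. By (2),

$$\mathrm{err}(h)\le\epsilon\,\big(2Ph_t-Ph+4\sigma_k^2/t\big).\tag{5}$$

The first claim follows from $h_t\le h+tL^2/2$ by taking the infimum over $t$.

The softmax loss equals $\mathbb E\max_j\{(w_j-w_y)^\top x+\xi_j-\xi_y\}$ for independent standard Gumbel variables $\xi_j$. Each maximum is nonnegative, because its term $j=y$ is zero. Average (5) with $t=2/L^2$. The average of $h_t$ is at most $\log(1+e\sum_{j\ne y}\exp((w_j-w_y)^\top x))$, which is at most $e$ times the softmax loss. Since $2e-1<5$, the second claim follows. □

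**Tightness:** The multiplicative terms in Theorems 1 and 4 are necessary, since $(1+\epsilon)P$ is a coreset of $P$. The next example treats the terms linear in $\sigma_k$.

**Proposition 1.** *Let $\epsilon\le5\sqrt{K/(kq)}$ and $h(x)=\max(0,x_1,\dots,x_q)$. There are data sets with $\sigma_k\le1$ and $Ph$ arbitrarily small that have a $(K,\epsilon)$-coreset with $\mathrm{err}(h)\ge\frac\epsilon6\sqrt{kq/K}$. The coreset remains valid in every larger ambient space.*

*Proof.* Let $e_0,e_1,\dots$ be orthonormal and let $o_i=iTe_0$, where $T>8$. Let $P_N$ be uniform on $\{o_i+e_j:1\le i\le k,\ 1\le j\le N\}$, so that $\sigma_k\le1$.

Fix $|Q|\le K$. Put $\rho_i=\sqrt{D_Q(o_i)}$ and $W=\frac1k\sum_i(\rho_i^2+1)$. Let $Q_i$ be the set of centers within $\rho_i+2$ of $o_i$. It contains the nearest centers to $o_i$ and to each $o_i+e_j$. Expanding the squared distances gives

$$|D_Q(o_i+e_j)-\rho_i^2-1|\le2\max_{c\in Q_i}|e_j^\top(c-o_i)|.$$

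If $\rho_i>T/4$, the right side is at most $16\rho_i^2/T$. For the other $i$, the sets $Q_i$ are disjoint, and the average of the right side over $j$ is at most $2(\rho_i+2)\sqrt{|Q_i|/N}$. Cauchy–Schwarz, $(\rho+2)^2\le5(\rho^2+1)$ and $W\ge1$ now give

$$|P_ND_Q-W|\le\big(2\sqrt{5K/(kN)}+16/T\big)W.$$

This also holds with $q$ in place of $N$. For large $N$ and $T$, it follows that $|P_qD_Q-P_ND_Q|\le5\sqrt{K/(kq)}\,P_ND_Q$.

Take $P=P_N$ and $C=(1-\theta)P_N+\theta P_q$, where $\theta=\frac\epsilon5\sqrt{kq/K}$. Then $C$ is a $(K,\epsilon)$-coreset, $Ph=q/N$, and $\mathrm{err}(h)=\theta(1-q/N)$. □

The case $q=1$, $K=4k$ shows that the first bound of Theorem 1 is tight up to a constant. The general case shows that the first bound of Theorem 4 needs $\Omega(kq)$ centers to hold with an absolute constant.

## 5 CORESET ALGORITHM

We return to the iterative algorithm of [13], for the SVM with $\|x_i\|\le1$. Let $w_*$ be the minimizer of (1). The algorithm maintains a ball $\mathcal B(w_t,R_t)$ that contains $w_*$, and combines the losses that are affine on this ball into one function. This step, and the strong convexity argument below, are taken from [13]. Portnoy and Koenker [12] used a similar aggregation for quantile regression.

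One change is needed. Translating a data set by a vector of length $\epsilon\sigma_K/3$ gives a $(K,\epsilon)$-coreset of it, by Minkowski's inequality. So Definition 1 alone cannot locate margins to the shrinking precision $R_t$. We therefore append the current margin residual, divided by $R_t$, as a new coordinate.

> **Algorithm 1** Iterative 2-Means Coreset Algorithm
>
> INPUT: Accuracy $\epsilon$, integer $s\ge0$, initial $w_0=0$ and $R_0=1/\sqrt\lambda$
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Set $E_t=\{i:|1-w_t^\top x_i|\le R_t\}$ and $\mu_t=|E_t|/n$.
> 2. Set $l_t(w)=\frac1n\sum_{i:\,1-w_t^\top x_i>R_t}(1-w^\top x_i)$.
> 3. If $|E_t|\le2s$, collect these points and return the minimizer of $f$ on $\mathcal B(w_t,R_t)$.
> 4. Compute a $(2,\epsilon)$-coreset $C_t$ of the uniform measure on the points $\tilde x_i=\big(x_i,\,(1-w_t^\top x_i)/R_t\big)$, $i\in E_t$.
> 5. Let $w_{t+1}$ minimize $g_t(w)=\frac\lambda2\|w\|^2+l_t(w)+\mu_t\,C_t\big[((w_t-w,R_t)^\top\tilde x)_+\big]$ over $\mathcal B(w_t,R_t)$.
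> 6. Set $R_{t+1}=\sqrt{8\epsilon\mu_tR_t/\lambda}$.
>
> **end for**

**Theorem 5.** *The iterates of Algorithm 1 satisfy $\|w_t-w_*\|\le R_t$ and $f(w_t)-f(w_*)\le\lambda R_t^2$. If the algorithm stops, it returns $w_*$. Moreover:*

1. *If $\lambda\le1$ and $2^t\ge\log_2(1/\epsilon)$, then $f(w_t)-f(w_*)\le256\,\epsilon^2/\lambda$.*
2. *Suppose that for every $r>0$, at most $\Gamma rn+s$ points have $|1-w_*^\top x_i|\le r$. If $\epsilon\le\lambda/(128\Gamma)$, then $R_{t+1}\le R_t/2$, and the algorithm stops after $O(\log(2+\Gamma n/\sqrt\lambda))$ rounds.*

*Proof.* Strong convexity gives $1=f(0)\ge f(w_*)+\frac\lambda2\|w_*\|^2\ge\lambda\|w_*\|^2$. So both initial bounds hold.

Assume $w_*\in\mathcal B(w_t,R_t)$. On this ball, the points outside $E_t$ contribute exactly $l_t$, which justifies step 3. For $i\in E_t$,

$$1-w^\top x_i=(w_t-w,R_t)^\top\tilde x_i,\qquad\|\tilde x_i\|\le\sqrt2,\qquad\|(w_t-w,R_t)\|\le\sqrt2R_t .$$

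Lemma 2, with $r=\sqrt2$ and $b=0$, gives $|g_t-f|\le4\epsilon\mu_tR_t$ on the ball. Hence

$$\big[f(w_{t+1})-f(w_*)\big]+\big[g_t(w_*)-g_t(w_{t+1})\big]\le8\epsilon\mu_tR_t=\lambda R_{t+1}^2 .$$

By strong convexity, each bracket is at least $\frac\lambda2\|w_{t+1}-w_*\|^2$. This proves both bounds at time $t+1$.

For part 1, put $\bar R=8\epsilon/\lambda$. Since $\mu_t\le1$, we have $R_t/\bar R\le(R_0/\bar R)^{2^{-t}}\le(1/\epsilon)^{2^{-t}}\le2$.

For part 2, each $i\in E_t$ has $|1-w_*^\top x_i|\le2R_t$, so $|E_t|\le2\Gamma R_tn+s$. If the algorithm does not stop, then $|E_t|>2s$, and therefore $1/n\le\mu_t<4\Gamma R_t$. The upper bound on $\mu_t$ gives $R_{t+1}^2\le32\epsilon\Gamma R_t^2/\lambda\le R_t^2/4$. The lower bound forces the algorithm to stop once $R_t\le1/(4\Gamma n)$. □

The radii are computed from observed quantities, so the algorithm does not need to know $\|w_t-w_*\|$. A weighted union of coresets is a coreset of the union. In each round before the last, a node thus sends a count, one affine function and $\tilde O(\epsilon^{-2})$ weighted points. In part 2 this is $\tilde O(1+\Gamma^2/\lambda^2)$ points, independent of $n$, $d$ and the accuracy already reached.

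## 6 CONCLUSION

We showed that the defining inequality of a $k$-means coreset implies a tight, dimension-free guarantee for all nonnegative convex Lipschitz losses of linear predictors. We characterized the losses of one margin that are preserved at a linear rate, and found that $K$ centers serve exactly up to $K$ classes. These results justify the summary used heuristically in [13], and lead to a linearly convergent version of that algorithm for SVM under a margin condition. We do not know the true growth of the constant $M_q$ in Theorem 3 when no spare coordinate is available.
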